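\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\one}{\mathbf{1}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{The Minimal Penalty of a Bayesian Order Estimator\\
  on a Hidden Markov Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the estimator that selects the number $k$ of states of a
  hidden Markov model by maximizing the log marginal likelihood under
  Dirichlet priors, less a penalty $c_k\log n$. Without a penalty it is
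  consistent for almost every parameter. The known proofs of
  consistency for every ergodic source use $c_k$ of order $k^3$,
  although the model has only about $k^2$ parameters.

  We prove that a cubic penalty is necessary. For Dirichlet parameter
  $\alpha$, consistency requires $c_k\ge\alpha k^3/6-O(k^2)$. For the
  Krichevsky--Trofimov prior this is within a factor of two of the known
  sufficient penalty. The reason is that, on certain binary sources
  with $k$ states, one superfluous state multiplies the marginal
  likelihood by at least $n^{\alpha k^2/2-O(k)}$. A single source with
  25 states makes the unpenalized posterior inconsistent for all values
  of $\alpha$, even if the number of states is known to be 25 or 26. A
  cubic penalty is also necessary for Gaussian and Poisson emissions.

  In contrast, a reweighting of the prior that does not depend on the
  sample size makes the posterior consistent for every ergodic binary
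  hidden Markov source, with no penalty and no bound on the number of
  states.
\end{abstract}

\section{How much should a hidden state cost?}
\label{secIntro}

Whoever fits a hidden Markov model has to choose the number of its
states. The Bayesian recipe is to put Dirichlet priors on the
probabilities of the model, integrate them out, and compare the
marginal likelihoods, see e.g.\ \cite{RRT00}. The integration is
expected to charge for superfluous states automatically. In this
article we determine, up to a constant factor, how far this charge can
fall short.

Binary observations suffice to see the phenomenon. A parameter
$\theta=(Q,g)\in\Theta_k$ consists of a stochastic $k\times k$ matrix
$Q$ and a vector $g\in[0,1]^k$, where $g_i$ is the probability that
state $i$ emits $1$. Put $M_1=\diag(g)Q$ and $M_0=Q-M_1$. Given an
initial law $\nu$, the string $x^n=x_1\dots x_n$ has probability
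\begin{align*}
  P_{\theta,\nu}(x^n)=\nu M_{x_1}\cdots M_{x_n}\one .
\end{align*}
We write $P_\theta$ if $\nu$ is uniform and $P_{\theta,i}$ if the chain
starts at $i$. If $Q$ is irreducible, we call $\theta$ irreducible,
denote the stationary law by $\nu_\theta$, and put
$\bar P_\theta=P_{\theta,\nu_\theta}$.

\begin{definition}[source and order]
  A source is a measure $P=\bar P_\theta$ with $\theta$ irreducible. Its
  order is the least $k$ for which such a $\theta\in\Theta_k$ exists.
\end{definition}

Let $\Pi_k$ be the prior under which the rows of $Q$ are
Dirichlet$(\alpha_k,\dots,\alpha_k)$ and the numbers $g_i$ are
Beta$(\beta_k,\beta_k)$, all independently. The value $1/2$ gives the
Krichevsky--Trofimov prior and the value $1$ gives the uniform one. The
marginal likelihood is
\begin{align*}
  B_k(x^n)=\int P_\theta(x^n)\,d\Pi_k(\theta).
\end{align*}
Fix also prior probabilities $p_k>0$ of the orders.

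\begin{definition}[consistent penalty]
  A sequence $(c_k)$ is a consistent penalty if, for every source $P$,
  the maximizer of
  \begin{align}
    \label{Score}
    k\mapsto \log\bigl(p_kB_k(x^n)\bigr)-c_k\log n
  \end{align}
  eventually equals the order of $P$.\footnote{For random events,
  ``eventually'' means $P$-almost surely for all sufficiently large
  $n$. Logarithms are natural unless marked. The letter $K$ stands for
  positive constants that may change from line to line. They may depend
  on the source, the prior and the number of states, but not on $n$.}
\end{definition}

The choice $c_k=0$ gives the posterior mode. By Doob's theorem
\cite{Doob49} it is eventually correct for $\Pi_k$-almost every
parameter. Such a statement leaves out all models with structural zeros
or tied emissions, since they form a null set. For fully observed
Markov chains, Csisz\'ar and Shields \cite{CS00} showed that the
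unpenalized estimator fails on fair coin flips. That failure is caused
by orders that grow with $n$, and it disappears when the candidate
orders are restricted \cite{Csiszar02}.

For hidden Markov sources, consistent estimators based on codes were
given by Kieffer \cite{Kieffer93} and by Liu and Narayan \cite{LN94}.
Gassiat and Boucheron \cite{GB03} proved that the Krichevsky--Trofimov
mixture gives a consistent estimator under a penalty that adds up half
the dimensions of \emph{all} smaller models, so that $c_k\sim k^3/6$.
Cumulative penalties are also used for Gaussian and Poisson emissions
\cite{CGG09}. They come from worst-case coding bounds, which are far
from tight in related problems of order estimation \cite{GvH13}. Later
work suggests that little or no penalty should be needed. Gassiat and
Rousseau \cite{GR14} built a consistent estimator from the posterior
under suitable priors. Chen, Fuh and Kao \cite{CFK24} proved
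consistency of the plain marginal likelihood under regularity
conditions. To our knowledge, the least consistent penalty in
(\ref{Score}) has remained unknown, even in order of magnitude.

We show that the order $k^3$ is the true one. If $\alpha_k=\alpha$ and
$\beta_k=\beta$ then every consistent penalty satisfies
\begin{align}
  \label{Main}
  c_{k+1}-c_k\ge \frac{\alpha}{2}k^2-O(k),
\end{align}
whereas increments $\max\{\alpha,1/2\}k^2+O(k)$ suffice. In particular,
the marginal likelihood remains inconsistent after we subtract any
fixed multiple of the BIC penalty $(k^2/2)\log n$. The failure occurs
between two neighboring orders, both of which contain the source.

The mechanism is geometric. We construct a source that only just fits
into $k$ states. Each of its $k$-state representations contains a long
cycle, and the data force about $k^2$ other transitions to be nearly
zero. With $k+1$ states these transitions are released, and only $O(k)$
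constraints remain. The larger model thus puts far more prior mass near
the source. One might hope that a prior favoring sparse matrices would
help. It does not, because the data also pin down the nonzero entries
along the cycle. We prove that the unpenalized posterior is inconsistent
for \emph{all} nonincreasing sequences $(\alpha_k)$ and $(\beta_k)$,
such as $\alpha_k=1/k$.

Section \ref{secBounds} collects general bounds on marginal
likelihoods. Section \ref{secCheaper} constructs the sources and proves
the results just described. Section \ref{secRepair} gives a prior that
needs no penalty, and Section \ref{secConclusion} lists what we leave
open.

Several ingredients are borrowed. Estimating a marginal likelihood by
tests and by the prior mass near the source goes back to Schwartz
\cite{Schwartz65}, and the exponent of this mass is the subject of
singular learning theory \cite{Watanabe09}. The eigenvalue inequality
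behind our sources is due to Dmitriev and Dynkin \cite{DD46}. We prove
it by decomposing a flow into cycles, cf.\ \cite{KS78,OIK23}. Invariant
polytopes were applied to the order of phase-type distributions by
O'Cinneide \cite{OCinneide91}. Our contribution is to compare the prior
masses on the two sides of this threshold.

\section{Four bounds for marginal likelihoods}
\label{secBounds}

Throughout this section $P$ is a source. To pass from expectations to
almost sure bounds we use Barron's inequality \cite{Barron85}, in the
version for strings of all lengths given by D\k{e}bowski
\cite[Lemma II.3]{Debowski09}.

\begin{lemma}[no hypercompression]
  \label{lemBarron}
  If $W\ge0$ and $\sum_xW(x)<\infty$, where $x$ runs over all strings,
  then $W(x^n)<P(x^n)$ eventually.
\end{lemma}
\begin{IEEEproof}
  The event $W(x^n)\ge P(x^n)$ has probability at most
  $\sum_{|x|=n}W(x)$. Apply the Borel--Cantelli lemma.
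\end{IEEEproof}

\emph{Remark:} Suppose that $x^n\in G_n$ eventually and that a measure
$B$ satisfies $B(G_n)\le a_n$. Taking $W=B/(n^{1+\eta}a_n)$ on $G_n$
and $W=0$ elsewhere, we obtain for each $\eta>0$
\begin{align}
  \label{Transfer}
  B(x^n)\le n^{1+\eta}a_nP(x^n)\quad\text{eventually.}
\end{align}

Our sets $G_n$ will be defined by word counts. Let $N_v$ be the number
of occurrences of the word $v$ in $x^n$. For irreducible $\theta$, let
$\tau(\theta)\ge1$ be the largest absolute row sum of
$Z=(I-Q+\one\nu_\theta)^{-1}$. This is a continuous function of
$\theta$.

\begin{lemma}[word counts]
  \label{lemCounts}
  Put $L=|v|+4\tau(\theta)$. For every initial law $\nu$ and $s>0$,
  \begin{align*}
    P_{\theta,\nu}\bigl(|N_v-n\bar P_\theta(v)|\ge s+L\bigr)
    \le 2e^{-s^2/(2nL^2)} .
  \end{align*}
\end{lemma}
\begin{IEEEproof}
  We have $\sum_{j<J}(Q^j-\one\nu_\theta)=(I-Q^J)Z$. Hence, from any
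  initial law, the expected number of occurrences that start at $J$
  consecutive positions is within $2\tau(\theta)$ of
  $J\bar P_\theta(v)$. So the mean of $N_v$ is within $L$ of
  $n\bar P_\theta(v)$. Reveal the states and symbols one at a time.
  Step $t$ changes the conditional mean of $N_v$ by at most $|v|$ through
  occurrences that cover $t$, and by at most $4\tau(\theta)$ through
  later ones. Azuma's inequality gives the claim.
\end{IEEEproof}

We say that $\theta$ \emph{realizes} $P$ if some closed communicating
class of $Q$, started from its stationary law, generates $P$.

\begin{lemma}[distant parameters]
  \label{lemFar}
  If $\theta^\circ\in\Theta_k$ does not realize $P$ then it has a
  neighborhood $U$ such that
  $\int_UP_\theta(x^n)\,d\Pi_k\le e^{-n/K}P(x^n)$ eventually.
\end{lemma}
\begin{IEEEproof}
  Under $P_{\theta^\circ,i}$, the word frequencies converge almost surely
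  to those of a closed class. Thus all measures $P_{\theta^\circ,i}$ are
  singular to $P$. Choose a length $\ell$ and a set
  $A\subset\{0,1\}^\ell$ with $P(A)>3/4$ and $P_{\theta,i}(A)<1/4$ for all
  $i$ and $\theta=\theta^\circ$. The latter inequalities persist on a
  neighborhood $U$.

  Let $G_n$ be the event that at least half of the windows of length
  $\ell$ in $x^n$ belong to $A$. It holds eventually by the ergodic
  theorem. On $G_n$, at least half of the windows in some residue class
  modulo $\ell$ belong to $A$. Under $P_\theta$ with $\theta\in U$, each
  window of a class does so with conditional probability below $1/4$,
  given the earlier ones. So $P_\theta(G_n)\le Ke^{-n/K}$, and we apply
  (\ref{Transfer}).
\end{IEEEproof}

The set $\Theta_k$ is a product of simplices, one for each row of $Q$
and one for each pair $(g_i,1-g_i)$. Near a point $\theta^\circ$, we drop
one positive entry from each simplex and use the others as coordinates.
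We call a coordinate \emph{null} if it vanishes at $\theta^\circ$ and
\emph{free} otherwise. The free coordinates parameterize the face of
$\Theta_k$ that has $\theta^\circ$ in its relative interior. Up to bounded
factors, the density of $\Pi_k$ near $\theta^\circ$ is the product of the
null coordinates raised to the powers $\alpha_k-1$ or $\beta_k-1$.

\begin{lemma}[nearby parameters]
  \label{lemNear}
  Let $\theta^\circ$ have $z$ null transition coordinates and $z'$ null
  emission coordinates. Suppose that its face contains a smooth
  submanifold of codimension $d$ which passes through $\theta^\circ$ and
  consists of irreducible $\theta$ with $\bar P_\theta=P$. Then for
  every neighborhood $U$ of $\theta^\circ$ and $\eta>0$, eventually
  \begin{align*}
    \int_UP_\theta(x^n)\,d\Pi_k
    \ge n^{-\alpha_kz-\beta_kz'-d/2-1-\eta}P(x^n).
  \end{align*}
  The submanifold may be the single point $\theta^\circ$.
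\end{lemma}
\begin{IEEEproof}
  Fix a small compact neighborhood of $\theta^\circ$ in the submanifold.
  Let $V_n$ consist of those $\theta$ whose null coordinates are at most
  $1/n$ and whose free coordinates are within $n^{-1/2}$ of some
  $\theta'$ in this neighborhood. For large $n$ we have $V_n\subset U$
  and $\Pi_k(V_n)\ge n^{-\alpha_kz-\beta_kz'-d/2}/K$.

  In each simplex, summing over the support of $\theta'$,
  \begin{align*}
    \sum_j\frac{(\theta'_j)^2}{\theta_j}
    =\sum_j\frac{(\theta'_j-\theta_j)^2}{\theta_j}+2-\sum_j\theta_j
    \le1+\frac Kn .
  \end{align*}
  Multiply these bounds along the paths of states and symbols, and then
  sum out the states by the Cauchy--Schwarz inequality. This gives
  $\sum_{|x|=n}P(x)^2/P_\theta(x)\le k(1+K/n)^{2n}$, which is bounded.
  By convexity, the same bound holds with $P_\theta$ replaced by its
  average $\tilde B_n$ over $V_n$ under $\Pi_k$. By Markov's inequality
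  and the Borel--Cantelli lemma,
  $\tilde B_n(x^n)\ge n^{-1-\eta/2}P(x^n)$ eventually.
\end{IEEEproof}

\section{One state too many can be cheaper}
\label{secCheaper}

Fix an integer $m\ge5$ and put
\begin{align*}
  \omega=e^{2\pi\mathrm{i}/m},\quad \mu=\frac{1+\omega}{2},\quad
  \kappa=\cot\frac{\pi}{m},\quad \rho=\frac18 .
\end{align*}
Then $|\mu|=\cos(\pi/m)$ and $\kappa(1-\re\mu)=\im\mu$. Let $R$ be the
cyclic shift matrix, $R_{t,t+1}=1$ for $t\in\mathbb{Z}_m$.

\begin{definition}[polygon source]
  The measure $P_m$ is the law of the stationary concatenation of
  independent blocks $0^Y11$, where
  \begin{align}
    \label{Survival}
    \Pr(Y>j)=\rho^j\,\frac{2+\re\mu^j}{3},\qquad j\ge0 .
  \end{align}
\end{definition}

The words $010$ and $111$ never occur under $P_m$. The following
construction shows that (\ref{Survival}) defines a distribution and that
$P_m$ is a source. Take $w\in\mathbb{C}^N$ with all $|w_i|<3/2$, an
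irreducible stochastic matrix $S$, and a probability row vector $s$ such
that
\begin{align}
  \label{Polygon}
  Sw=\mu w,\qquad sw=1 .
\end{align}
Put $h_i=2+\re w_i$ and
\begin{align}
  \label{Tu}
  T_{ij}=\rho S_{ij}h_j/h_i,\qquad u_j=s_jh_j/3 .
\end{align}
The row sums of $T$ are less than $7\rho<1$, and $u$ is a probability
vector. Let $N$ states emit $0$, move among themselves according to
$T$, and pass to a state $\sa$ with the remaining probability. Let $\sa$
pass to a state $\sbb$, and let $\sbb$ return to the first $N$ states
according to $u$. Both $\sa$ and $\sbb$ emit $1$. Since
$uT^j\one=\rho^jsS^jh/3$ equals (\ref{Survival}), this irreducible
parameter generates $P_m$.

For $N=m$ we may take $w_t=\omega^t$, $S=(I+R)/2$, and $s$ concentrated
at $t=0$. So the order of $P_m$ is at most $m+2$. Here multiplication by
$\mu$ sends the vertices of a regular polygon to the midpoints of its
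sides. With one more vertex it sends them into the interior, and this
leaves much freedom.

\begin{lemma}[many representations with $m+3$ states]
  \label{lemFat}
  For $P=P_m$ and $k=m+3$, the hypothesis of Lemma \ref{lemNear} holds
  at some point with $z=2m+5$ and $z'=d=m+3$.
\end{lemma}
\begin{IEEEproof}
  Let $N=m+1$, and let $w$ list the $N$-th roots of unity multiplied by
  $5/4$. The convex hull of these roots has inradius
  $\cos(\pi/N)$, which exceeds both $|\mu|$ and $4/5$. Hence
  (\ref{Polygon}) has a solution with $s$ positive and $S$ a positive
  circulant. By perturbing the Fourier coefficients of the first row of
  $S$ at frequencies other than $0,\pm1$, we make $\mu$ a simple
  eigenvalue.

  Given $w$, each of the $N+1$ rows of $S$ and $s$ is subject to three
  independent real linear constraints. So the nearby solutions
  $(w,S,s)$ form a manifold of dimension $2N+(N+1)(N-3)=N^2-3$.

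  The map (\ref{Tu}) embeds this manifold. Indeed, the entrywise
  quotients $1/h$, $w/h$ and $\bar w/h$ are eigenvectors of $T$ for the
  simple eigenvalues $\rho$, $\rho\mu$ and $\rho\bar\mu$, and
  \begin{align*}
    \one=\frac2h+\frac{w}{2h}+\frac{\bar w}{2h}.
  \end{align*}
  The three terms are spectral projections of $\one$. Thus $h$ and $w$,
  and then $S$ and $s$, are recovered smoothly from $(T,u)$.

  The face is parameterized by $(T,u)$ and has dimension $N^2+N-1$.
  Hence $d=N+2=m+3$. There are $m+2$ null transitions from $\sa$, two
  from $\sbb$, and one from each of the other $m+1$ states. All $m+3$
  emissions are deterministic.
\end{IEEEproof}

Next we show that $m+2$ states leave no such freedom. For a simple
directed cycle $\gamma$, possibly a loop, and a complex vector $w$, put
\begin{align*}
  \Delta_\gamma(w)=\sum_{(i,j)\in\gamma}
  \Bigl[\frac\kappa2|w_i-w_j|^2-\im(\bar w_iw_j)\Bigr].
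\end{align*}
Let $\gamma$ have length $\ell\le m$. Expand the values of $w$ along
$\gamma$ as $\sum_l\hat w_le^{2\pi\mathrm{i}lt/\ell}$, where
$t\in\mathbb{Z}_\ell$. Parseval's identity gives
\begin{align}
  \label{Fourier}
  \Delta_\gamma(w)=2\ell\sum_{l=1}^{\ell-1}|\hat w_l|^2
  \sin^2\frac{\pi l}{\ell}\,\Bigl(\kappa-\cot\frac{\pi l}{\ell}\Bigr).
\end{align}
The last factor is positive, except that it vanishes for $\ell=m$ and
$l=1$. In particular, $\Delta_\gamma(w)\ge0$.

Now let $S$ be an irreducible stochastic matrix with at most $m$ states
and stationary law $q$. Let $Sw=\zeta w$ with $\sum_iq_i|w_i|^2=1$. The
flow $q_iS_{ij}$ is balanced at each state, so it is a sum of flows of
some sizes $f_\gamma\ge0$ around simple cycles. Since
$\sum_{ij}q_iS_{ij}\bar w_iw_j=\zeta$, we obtain
\begin{align}
  \label{Deficit}
  \sum_\gamma f_\gamma\Delta_\gamma(w)=\kappa(1-\re\zeta)-\im\zeta .
\end{align}
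The nonnegativity of the right-hand side is the inequality of
\cite{DD46}. We need its case of equality.

\begin{lemma}[rigidity with $m+2$ states]
  \label{lemRigid}
  Let $\theta\in\Theta_k$ be irreducible, $k\le m+2$, and
  $\bar P_\theta=P_m$. Then $k=m+2$. Two states $\sa,\sbb$ emit only $1$
  and the others emit only $0$. There is a path $i,\sa,\sbb,j$ of
  positive probability with $i,j\notin\{\sa,\sbb\}$. The states that
  emit $0$ can be labeled by $\mathbb{Z}_m$ so that the restriction of
  $Q$ to them is
  \begin{align}
    \label{Cycle}
    T=\frac\rho2D^{-1}(I+R)D
  \end{align}
  for a positive diagonal matrix $D$.
\end{lemma}
\begin{IEEEproof}
  Take a path $i,\sa,\sbb,j$ that can emit $0110$. If $\sa$ or $\sbb$
  could emit $0$ then $010$ would occur. If $\sa=\sbb$ then $111$ would
  occur. So $M_0$ has two zero rows. Let $T$ be the restriction of $M_0$
  to the other $k-2$ states.

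  The sequence $\nu_\theta M_1M_0^{t+1}\one=P_m(10)\Pr(Y>t)$ contains the
  exponential $(\rho\mu)^t$. Hence $\rho\mu$ is an eigenvalue of $M_0$,
  and thus of an irreducible diagonal block $T'$ of $T$. The Perron root
  $\rho'$ of $T'$ is at most $\rho$, because $\nu_\theta$ is positive and
  $\nu_\theta M_0^t\one=P_m(0^t)=O(\rho^t)$. Write $T'=\rho'D^{-1}SD$
  with $S$ stochastic and $D$ positive diagonal.

  Apply (\ref{Deficit}) with $\zeta=\rho\mu/\rho'$. Its right-hand side
  is $\kappa(1-\rho/\rho')\le0$. So $\rho'=\rho$, and
  $\Delta_\gamma(w)=0$ whenever $f_\gamma>0$. Since $\zeta\ne1$, the
  vector $w$ is not constant on one of these cycles. By (\ref{Fourier}),
  this cycle has length $m$, and along it
  $w_t=\hat w_0+\hat w_1\omega^t$ with $\hat w_1\ne0$. Thus $k=m+2$ and
  $T'=T$.

  The $w_t$ are the distinct vertices of a regular polygon. By
  (\ref{Fourier}) again, only the loops and the counterclockwise tour of
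  the polygon carry flow. The equation $Sw=\mu w$ now reads
  \begin{align}
    \label{Center}
    \hat w_0=(2S_{t,t+1}-1)\hat w_1\omega^t,\qquad t\in\mathbb{Z}_m .
  \end{align}
  The lines $\mathbb{R}$ and $\mathbb{R}\omega$ meet only at zero. Hence
  $\hat w_0=0$ and $S=(I+R)/2$. Finally, each state $t$ has a loop and
  can emit $0$. As $010$ never occurs, it cannot emit $1$.
\end{IEEEproof}

Thus $P_m$ has order $m+2$. We also need a quantitative form of
rigidity. Call an entry $T_{ij}$ a \emph{chord} if $j\notin\{i,i+1\}$.
There are $m(m-2)$ chords. Put $b_m=m-3$ if $m$ is prime and $b_m=0$
otherwise.

\begin{lemma}[stability]
  \label{lemStable}
  Let $\theta^\circ=(Q^\circ,g^\circ)$ be as in Lemma \ref{lemRigid}. It
  has a neighborhood $U$ with the following properties. For small
  $0<\delta\le\eps$, let $U(\delta,\eps)$ consist of those $\theta\in U$
  for which $\bar P_\theta(010)\le\delta$ and
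  \begin{align*}
    |\bar P_\theta(10^j)-P_m(10^j)|\le\eps,\qquad 1\le j\le m+3 .
  \end{align*}
  Then all chords are at most $K\eps$ on $U(\delta,\eps)$. Moreover, for
  $\alpha=\alpha_{m+2}$ and $\beta=\beta_{m+2}$, the prior mass of
  $U(\delta,\eps)$ is at most
  \begin{align}
    \label{Mass}
    K\delta^{\beta(m+2)}\,\eps^{\alpha m(m-2)+m/2+b_m}\log^m(1/\eps).
  \end{align}
\end{lemma}
\begin{IEEEproof}
  We shrink $U$ as needed. All $O(\cdot)$ terms are uniform on $U$. Let
  $T$ be the restriction of $Q$ to $\mathbb{Z}_m$, and put
  $u_t=Q_{\sbb t}$.

  \emph{Step 1: emissions.} Consider the probability of emitting $010$
  along the paths $(t,t,t)$, $(\sa,\sbb,j)$, $(i,\sa,\sbb)$ and
  $(i,\sa,t)$, where $i,j$ are as in Lemma \ref{lemRigid}. These show in
  turn that $g_t$, $1-g_\sa$, $1-g_\sbb$ and $Q_{\sa t}$ are $O(\delta)$.
  Consequently, for $0\le j\le m+2$,
  \begin{align}
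    \label{Sequence}
    \nu_\theta(\sbb)\,uT^j\one=P_m(10)\Pr(Y>j)+O(\eps).
  \end{align}

  \emph{Step 2: eigenvalues.} The matrix $T$ has simple eigenvalues
  $\lambda_l$ close to the distinct numbers $\rho(1+\omega^l)/2$. Its
  characteristic polynomial $\chi$, applied to the shift of $j$,
  annihilates the left-hand side of (\ref{Sequence}). Doing so at
  $j=0,1,2$ and inverting a fixed Vandermonde matrix, we see that
  $\chi(\rho)$ and $\chi(\rho\mu)$ are $O(\eps)$. Hence
  \begin{align}
    \label{Eigen}
    \lambda_0=\rho+O(\eps),\qquad \lambda_1=\rho\mu+O(\eps).
  \end{align}

  \emph{Step 3: chords and loops.} Write $T=\lambda_0D^{-1}SD$ with $S$
  stochastic. Then $S$ is close to $(I+R)/2$. It has the eigenvalue
  $\zeta=\lambda_1/\lambda_0=\mu+O(\eps)$, with a normalized eigenvector
  $w$ close to $(\omega^t)$. The right-hand side of (\ref{Deficit}) is
  $O(\eps)$. By continuity, $\Delta_\gamma(w)\ge1/K$ for each cycle other
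  than the loops and the tour $t\mapsto t+1$. So each such cycle has
  $f_\gamma=O(\eps)$, and all chords are $O(\eps)$.

  The tour then carries a flow of at least $1/K$. By (\ref{Fourier}),
  $w_t=\hat w_0+\hat w_1\omega^t+O(\sqrt\eps)$, where $\hat w_1$ is close
  to $1$. Thus (\ref{Center}) holds up to $O(\sqrt\eps)$. This gives
  first $\hat w_0=O(\sqrt\eps)$, then $S_{t,t+1}=1/2+O(\sqrt\eps)$, and
  finally
  \begin{align*}
    T_{tt}=\rho/2+O(\sqrt\eps),\qquad t\in\mathbb{Z}_m .
  \end{align*}
  The $m+2$ emission coordinates and the chords are null. The $m$ loops
  can be taken as free coordinates. Integrating the prior density proves
  (\ref{Mass}) without the term $b_m$.

  \emph{Step 4: the unseen eigenvalues.} From now on let $m$ be prime.
  Choose right and left eigenvectors $r_l,r'_l$ of $T$ smoothly, with
  $r'_lr_l=1$. Put $F_l=ur_l$ and $H_l=r'_l\one$, so that
  $uT^j\one=\sum_lF_lH_l\lambda_l^j$. For $2\le l\le(m-1)/2$, the
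  polynomial $\chi(x)/(x-\lambda_l)$ is $O(\eps)$ at $\rho$, $\rho\mu$ and
  $\rho\bar\mu$ by (\ref{Eigen}). Applying it to (\ref{Sequence}) gives
  \begin{align}
    \label{Residue}
    F_lH_l=O(\eps),\qquad 2\le l\le(m-1)/2 .
  \end{align}
  At $\theta^\circ$ these products vanish.

  Let $\Psi$ list the loops $T_{tt}$ together with the real and imaginary
  parts of those factors $F_l,H_l$ in (\ref{Residue}) that vanish at
  $\theta^\circ$. We claim that $\Psi$ is a submersion at $\theta^\circ$
  in the free coordinates. Write $D=\diag(h)$ in (\ref{Cycle}) and put
  $A=\rho(I+R)/2$. Up to smooth nonzero factors, for matrices of that
  form,
  \begin{align*}
    F_l=\sum_ty_t\omega^{lt},\qquad H_l=\sum_ty'_t\omega^{-lt},
  \end{align*}
  where $y_t=u_t/h_t$ and $y'=(I-A)h$. Note that
  $y'_t=h_t(Q_{t\sa}+Q_{t\sbb})$. Both $y$ and $y'$ are nonzero.

  By Chebotarev's theorem, every square submatrix of $(\omega^{lt})$ is
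  invertible when $m$ is prime, see \cite{Tao05}. Suppose that $J$ of the
  $F_l$ vanish. Then $2J$ Fourier coefficients of $y$ vanish, so the
  support of $y$ has more than $2J$ elements, and these $2J$ functionals
  are linearly independent on this support. The same holds for $y'$.
  Now consider three kinds of variations within the face.
  \begin{enumerate}
  \item Vary $y$ on its support and rescale $u$ to keep its sum. This
    fixes $T$ and moves the vanishing $F_l$ in any direction.
  \item Vary $y'$ on its support, put $h=(I-A)^{-1}y'$ and
    $T=D^{-1}AD$, and rescale $(Q_{t\sa},Q_{t\sbb})$ to have sum
    $y'_t/h_t$. This fixes the loops and moves the vanishing $H_l$ in
    any direction.
  \item Shift probability between $T_{tt}$ and $T_{t,t+1}$. This moves
    the loops in any direction.
  \end{enumerate}
  The resulting Jacobian is block triangular with surjective diagonal
  blocks, which proves the claim.

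  Hence, for fixed null coordinates, $\Psi$ maps the Lebesgue measure
  of the free coordinates in $U$ to a measure with uniformly bounded
  density. If exactly one of $F_l,H_l$ vanishes at $\theta^\circ$, then
  (\ref{Residue}) confines it to a disc of area $O(\eps^2)$. If both
  vanish, then (\ref{Residue}) confines the bounded pair to a set of
  volume $O(\eps^2\log(1/\eps))$. There are $(m-3)/2$ values of $l$, and
  (\ref{Mass}) follows.
\end{IEEEproof}

We can now compare the two marginal likelihoods. Put
\begin{align*}
  E_m&=\alpha_{m+2}\frac{m(m-2)}2+\beta_{m+2}(m+2)+\frac m4+\frac{b_m}2,\\
  E'_m&=\alpha_{m+3}(2m+5)+\beta_{m+3}(m+3)+\frac{m+3}2,
\end{align*}
and $\Gamma_m=E_m-E'_m-2$.

\begin{theorem}
  \label{theoMain}
  The source $P_m$ has order $m+2$. For every $\eta>0$, eventually under
  $P_m$,
  \begin{align*}
    B_{m+3}(x^n)\ge n^{\Gamma_m-\eta}B_{m+2}(x^n).
  \end{align*}
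\end{theorem}
\begin{IEEEproof}
  By Lemmas \ref{lemNear} and \ref{lemFat}, eventually
  $B_{m+3}(x^n)\ge n^{-E'_m-1-\eta}P_m(x^n)$. Since $\Theta_{m+2}$ is
  compact and $\eta$ is arbitrary, it remains to find, for each
  $\theta^\circ\in\Theta_{m+2}$, a neighborhood $U$ such that eventually
  \begin{align}
    \label{Local}
    \int_UP_\theta(x^n)\,d\Pi_{m+2}\le n^{-E_m+1+\eta}P_m(x^n).
  \end{align}
  If $\theta^\circ$ does not realize $P_m$, use Lemma \ref{lemFar}.
  Otherwise apply Lemma \ref{lemRigid} to the realizing class. It shows
  that $Q^\circ$ is irreducible and has loops. Take $U$ from Lemma
  \ref{lemStable}, so small that $\tau$ is bounded on $U$ and some fixed
  power $Q^t$ has all entries at least $1/K$ on $U$.

  Put $\eps=2n^{-1/2}\log n$ and $\delta=n^{-1}\log^2n$. Let $G_n$ be the
  event that $N_{010}=0$ and $|N_v/n-P_m(v)|\le\eps/2$ for all $v=10^j$
  with $1\le j\le m+3$. By Lemma \ref{lemCounts}, it holds eventually.
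  For $\theta\in U\setminus U(\delta,\eps)$ and large $n$ we have
  \begin{align*}
    P_\theta(G_n)\le2\exp(-\log^2n/K).
  \end{align*}
  If the condition on a word $10^j$ fails, this is Lemma \ref{lemCounts}.
  If $\bar P_\theta(010)>\delta$, it holds because each successive stretch
  of $t+3$ symbols contains $010$ with conditional probability at least
  $\delta/K$. Together with (\ref{Mass}), this yields
  $\int_UP_\theta(G_n)\,d\Pi_{m+2}\le n^{-E_m+o(1)}$. Now (\ref{Local})
  follows from (\ref{Transfer}).
\end{IEEEproof}

\begin{corollary}[the minimal penalty is cubic]
  \label{corCubic}
  Let $\alpha_k=\alpha$ and $\beta_k=\beta$. Every consistent penalty
  satisfies $c_{k+1}-c_k\ge\Gamma_{k-2}$ for $k\ge7$. Hence it satisfies
  (\ref{Main}) and $c_k\ge\alpha k^3/6-O(k^2)$. Conversely, a penalty is
  consistent if $c_{k+1}-c_k>e_k+2$ for all $k$, where
  \begin{align*}
    e_k=\max\{\alpha,1/2\}\,k(k-1)+\max\{\beta,1/2\}\,k .
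  \end{align*}
\end{corollary}
\begin{IEEEproof}
  If $c_{k+1}-c_k<\Gamma_{k-2}$ then, under $P_{k-2}$, order $k+1$
  eventually scores higher than the true order $k$.

  The converse is the usual argument, cf.\ \cite{GB03}. Let $P$ have order
  $k$. No parameter with fewer states realizes $P$. By Lemma
  \ref{lemFar} and compactness, $B_j(x^n)/P(x^n)$ decays exponentially
  for $j<k$. Lemma \ref{lemNear} for a single point and (\ref{Transfer})
  give, eventually,
  \begin{align*}
    B_k(x^n)&\ge n^{-e_k-1-\eta}P(x^n),\\
    \textstyle\sum_jp_jB_j(x^n)&\le n^{1+\eta}P(x^n).
  \end{align*}
  For small $\eta$, order $k$ thus beats all other orders at once.
\end{IEEEproof}

\emph{Remark:} The lower bound compares only two neighboring orders, so
it applies whenever both are among the candidates. Moreover, it uses
only an upper bound on the density of $\Pi_k$ and a lower bound on that
of $\Pi_{k+1}$. Hence a cubic penalty is also necessary for densities
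bounded away from zero and infinity. The same is true for asymmetric
Dirichlet priors and their mixtures, with parameters in a fixed compact
subset of $(0,\infty)$.

\begin{corollary}[the posterior is inconsistent]
  \label{corPosterior}
  Let $(\alpha_k)$ and $(\beta_k)$ be any nonincreasing positive
  sequences, and let $m>20+4\beta_1$ be prime. Under $P_m$, the posterior
  probability of the true order tends to zero almost surely.
\end{corollary}
\begin{IEEEproof}
  Since $m(m-2)/2\ge2m+5$ and $b_m=m-3$, we have
  $\Gamma_m\ge m/4-5-\beta_1>0$.
\end{IEEEproof}

\begin{example}[one source for all $\alpha$]
  Let $\alpha_k=\beta_k=\alpha$ and $m=23$. Then
  $\Gamma_m=3/4+379\alpha/2$. So for every $\alpha>0$, the posterior odds
  of 26 states against the true 25 tend to infinity under $P_{23}$. For
  the uniform prior they eventually exceed $n^{190}$.
\end{example}

The forbidden words are not essential. Let state $i$ emit from a density
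$f_{\xi_i}$, where $f_\xi$ is Gaussian with mean $\xi$ and unit variance,
or Poisson with mean $\xi$. Let the means range over a compact interval,
which is positive in the Poisson case. Give them independent priors with
a density bounded away from zero and infinity, and let $\alpha_k=\alpha$.

\begin{theorem}
  \label{theoGauss}
  For Gaussian or Poisson emissions, every consistent penalty satisfies
  $c_{k+1}-c_k\ge\alpha k^2/4-O(k)$. In particular, the posterior is
  inconsistent.
\end{theorem}
\begin{IEEEproof}
  Fix interior means $\xi^0\ne\xi^1$. Obtain $\tilde P_m$ from $P_m$ by
  replacing each symbol $x$ with an independent draw from $f_{\xi^x}$.
  Finite mixtures of products of these densities are identifiable
  \cite{Teicher67}. So an irreducible parameter generates $\tilde P_m$ if
  and only if all its means lie in $\{\xi^0,\xi^1\}$ and the
  corresponding binary parameter generates $P_m$. Hence $\tilde P_m$ has
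  order $m+2$.

  The proofs of Section \ref{secBounds} apply with integrals in place of
  sums and bounded functions in place of word indicators. In Lemma
  \ref{lemNear} the means count as free coordinates, since
  $\int f_{\xi'}^2/f_\xi=1+O(|\xi-\xi'|^2)$. Lemma \ref{lemFat} gives
  $z=2m+5$ and $d=2(m+3)$, so $E'_m$ becomes $\alpha(2m+5)+m+3$.

  Next let $\theta^\circ\in\Theta_{m+2}$ realize $\tilde P_m$, with binary
  counterpart $(Q^\circ,g^\circ)$. The six functions
  $\partial_\xi^jf_\xi$, where $j\le2$ and $\xi\in\{\xi^0,\xi^1\}$, are
  linearly independent in $L^1$. So there are bounded functions
  $\phi_0,\phi_1,\psi$ such that $\int\phi_xf_{\xi^{x'}}$ is $1$ for
  $x=x'$ and $0$ otherwise, while
  $\int\psi f_\xi\sim(\xi-\xi^x)^2$ as $\xi\to\xi^x$ for $x=0,1$.

  Define $G_n$ by requiring accuracy $\eps/2=n^{-1/2}\log n$ for the
  empirical means of $\psi(x_t)$ and of $\prod_i\phi_{v_i}(x_{t+i})$,
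  where $v$ runs over $010$ and the words $10^j$, $1\le j\le m+3$. Near
  $\theta^\circ$, the probability $P_\theta(G_n)$ decays faster than any
  power of $n$, unless the stationary means of these functions are all
  within $\eps$ of those under $\tilde P_m$. In that case $\psi$ shows
  that each $\xi_i$ is within $O(\sqrt\eps)$ of $\xi^\circ_i$. The other
  functions then show that $(Q,g^\circ)\in U(K\sqrt\eps,K\sqrt\eps)$.
  By Lemma \ref{lemStable}, all chords are $O(\sqrt\eps)$. Hence
  (\ref{Local}) holds with $\alpha m(m-2)/4$ in place of $E_m$, and we
  conclude as before.
\end{IEEEproof}

\section{A prior that needs no penalty}
\label{secRepair}

We return to binary observations. The larger model won because it put
much prior mass near sources that belong to a smaller model. Removing
this mass is the idea of non-local priors, due to Johnson and Rossell
\cite{JR10} and applied to finite mixtures in \cite{FSR19}. For hidden
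Markov models we also discount the chains whose word frequencies
converge slowly.

Define a metric on sources by
\begin{align*}
  d(P,P')=\max_v2^{-|v|}\,|P(v)-P'(v)| .
\end{align*}
For irreducible $\theta\in\Theta_k$, let $r(\theta)\le1$ be the distance
from $\bar P_\theta$ to the set of sources of order less than $k$, with
$r=1$ for $k=1$. This function is continuous.

\begin{definition}[reweighted prior]
  The reweighted prior on pairs $(k,\theta)$ is proportional to
  \begin{align*}
    p_k\,e^{-\tau(\theta)/r(\theta)}\,d\Pi_k(\theta),
  \end{align*}
  where the weight is zero if $r(\theta)=0$ or $\theta$ is reducible.
\end{definition}

\begin{theorem}
  \label{theoRepair}
  Under the reweighted prior and for every source $P$, the posterior
  probability of all wrong orders together is eventually at most
  $\exp(-n^{1/4}/2)$.
\end{theorem}
\begin{IEEEproof}
  Let $P=\bar P_{\theta^*}$ with $\theta^*\in\Theta_{k^*}$, where $k^*$ is
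  the order of $P$. We first check that $r^*=r(\theta^*)>0$. Otherwise,
  by compactness, $P$ would be generated by a stationary, possibly
  reducible, chain with fewer states. Being ergodic, $P$ would be
  generated by one of its closed classes, which contradicts the
  definition of $k^*$.

  For irreducible $\theta\in\Theta_k$ with $k\ne k^*$ we have
  \begin{align}
    \label{Apart}
    d(\bar P_\theta,P)\ge r^*r(\theta),
  \end{align}
  since the distance is at least $r(\theta)$ for $k>k^*$ and at least
  $r^*$ for $k<k^*$.

  Let $G_n$ be the event that $|N_v-nP(v)|\le n^{2/3}$ for all words $v$
  of length at most $\log_2n$. It holds eventually, by Lemma
  \ref{lemCounts} and a union bound. Suppose that $k\ne k^*$ and
  $\tau(\theta)/r(\theta)\le n^{1/4}$. By (\ref{Apart}), some word $v$
  satisfies
  \begin{align*}
    1\ge|\bar P_\theta(v)-P(v)|
    \ge\frac{r^*2^{|v|}\tau(\theta)}{n^{1/4}}
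    \ge\frac{r^*L}{5n^{1/4}},
  \end{align*}
  where $L=|v|+4\tau(\theta)$. For $n$ beyond a threshold that depends
  only on $r^*$, it follows that $|v|\le\log_2n$ and that
  $|N_v-n\bar P_\theta(v)|\ge L+r^*Ln^{3/4}/10$ on $G_n$. By Lemma
  \ref{lemCounts},
  \begin{align*}
    P_\theta(G_n)\le2\exp\bigl(-(r^*)^2\sqrt n/200\bigr).
  \end{align*}
  Hence $e^{-\tau(\theta)/r(\theta)}P_\theta(G_n)\le\exp(-n^{1/4})$ for
  large $n$, uniformly in $k\ne k^*$ and $\theta\in\Theta_k$. By
  (\ref{Transfer}), eventually
  \begin{align*}
    \sum_{k\ne k^*}p_k\int e^{-\tau/r}P_\theta(x^n)\,d\Pi_k
    \le n^2e^{-n^{1/4}}P(x^n).
  \end{align*}
  The weight is bounded below near $\theta^*$. So, by Lemma
  \ref{lemNear}, the term for $k=k^*$ is eventually at least
  $n^{-K}P(x^n)$. Dividing the two bounds completes the proof.
\end{IEEEproof}

\section{Conclusion}
\label{secConclusion}

Under a Dirichlet prior, the marginal likelihood need not prefer the
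smaller of two nested hidden Markov models that both contain the source.
Such a preference is a hypothesis in the consistency theory of singular
information criteria \cite{DP17}, and it should not be taken for granted
here. The exceptional sources have prior probability zero, but they
determine the size of a penalty that works for all sources.

We have found this size only up to a constant factor. For the
Krichevsky--Trofimov prior, the minimal penalty lies between $k^3/12$ and
$k^3/6$ to the leading order. The gap arises because our chords are
forced below about $n^{-1/2}$, whereas the upper bound allows for zeros
that are forced below $1/n$.

\begin{question}
  What is the least value of $\limsup_kc_k/k^3$ among consistent
  penalties for the Krichevsky--Trofimov prior?
\end{question}

The minimal representations of our sources have zero transitions and
tied emissions. We do not know whether the uniform prior can also prefer
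a fixed larger order when a minimal representation is strictly positive.

\end{document}
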